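# Limits of Parameter Dependent Robust Invariant Sets of Predefined Complexity for LPV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies what is lost when a *Robust Control Invariant* (RCI) set of a *Linear Parameter-Varying* (LPV) system must have a predefined number $n_p$ of facet pairs and a control law that is linear in the state. We consider discrete-time polytopic systems with $n$ states, arbitrary parameter variation, and input matrices that together span $m$ directions. The loss is the ratio of the best contraction rate to that of unrestricted nonlinear control. It is at most $4m^{1/4}$ for sets of unrestricted complexity, $7(mn)^{1/4}$ for parameter-dependent sets with $n_p=8n$, and $12m^{1/4}n^{1/2}$ for parameter-independent sets with $n_p=4n$. The gains and facets depend polynomially on the parameter, and affinely if the input matrix is constant. For $m\le n/3$, examples show that the first bound is optimal up to a constant. The other two are optimal up to logarithmic factors, even with polynomially many facets. These examples have a parameter-dependent input matrix and exponentially many vertices. For a constant input matrix of fixed rank, the exponents of $n$ remain optimal, even among nonlinear laws.

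## 1. Introduction

An RCI set certifies that a constrained system can be operated indefinitely despite disturbances. Because maximal RCI sets can be very complex, design methods often fix the form of the set and of the controller in advance. For LPV systems, Gupta, Mejari, Falcone and Piga (2020) make two such choices:

- *Linear parameter-dependent control law (PDCL):* the input is $u=\mathcal K(\xi)x$, where $\xi$ is the measured scheduling parameter.
- *Predefined complexity:* the set has $n_p$ pairs of facets. They are constant in a first design stage and depend on $\xi$ in a second, which gives a parameter-dependent RCI (PD-RCI) set.

Their matrix inequalities are only sufficient, and they might be sharpened by other multipliers or higher-order relaxations. We determine the limit of all such improvements, by bounding what *any* method with this output can achieve.

It is known that static linear laws are restrictive (Blanchini, Miani and Savorgnan 2007). For a system with switching delays, Jungers, D'Innocenzo and Di Benedetto (2014) obtain the rate $0.69$ with a nonlinear law, where linear ones cannot go below $0.755$. Linear controllers recover stabilizability when they are given enough memory (Blanchini and Miani 2003; Alves Lima, Della Rossa and Girard 2025), while nonlinear ones need none (Alves Lima et al. 2026). Regarding complexity, Ahmadi and Jungers (2016) show that no uniform number of facets certifies all stable switched systems, and Barvinok (2012) bounds the error of approximating a convex body by a small polytope. To our knowledge, the joint price of the two restrictions has not been published.

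The table summarizes our bounds on the worst-case loss. Here $c>0$ is an absolute constant, $\ell=\ln n_p$, and the lower bounds assume $m\le n/3$.

| Set used with a linear PDCL | Lower bound | Upper bound |
|---|---|---|
| any complexity | $c\,m^{1/4}$ | $4\,m^{1/4}$ |
| parameter-dependent, $n_p\ge 8n$ | $c\,m^{1/4}n^{1/4}/\ell^{1/2}$ | $7\,m^{1/4}n^{1/4}$ |
| parameter-independent, $n_p\ge4n$ | $c\,m^{1/4}n^{1/2}/\ell^{3/4}$ | $12\,m^{1/4}n^{1/2}$ |

Up to logarithms, linearity, polynomial complexity and parameter independence each cost a fourth root, and these costs multiply. The table allows a parameter-dependent input matrix and non-affine dependence of the design on $\xi$. For a constant input matrix, the upper bounds hold in the affine form used by Gupta et al.

The classical projection theorem of Kadec and Snobar (1971) gives only $1+\sqrt m$ in the first row. We reach the fourth root by changing the invariant set together with the law. The lower bounds come from one construction in which the losses cannot compensate for each other.

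Section 2 recalls some geometric results, and Section 3 defines the rates. Upper bounds are derived in Section 4 and lower bounds in Section 5.

**Notation:** The symbols $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|_F$ denote the Euclidean, maximum and Frobenius norms. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $\|\cdot\|_{\mathcal D}$ is the norm with unit ball $\mathcal D$. An induced matrix norm carries the symbol of its vector norm. The $i$-th unit vector is $e_i$.

## 2. Preliminaries

We will use three known results.

**Lemma 1** (Barvinok 2012, Lemma 3.1, applied to the dual ball). *For every norm on $\mathbb R^n$ there is $P_0\in\mathbb R^{4n\times n}$ with $|P_0x|_\infty\le\|x\|\le3\sqrt n\,|P_0x|_\infty$ for all $x$.*

**Lemma 2** (Kashin 1977; Garnaev and Gluskin 1984). *There is an absolute constant $C_0$ such that, for all $1\le m<M$, some $F\in\mathbb R^{M\times m}$ of rank $m$ satisfies*
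$$\min_z|h+Fz|_\infty\le C_0\sqrt{\ln(eM/m)/m}\;|h|\qquad\forall h\in\mathbb R^M .$$

The third is a subspace version of John's theorem. Its proof is the determinant argument of Lewis (1979).

**Lemma 3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ and $\mathcal U$ a subspace of dimension $m$. There are $J\in\mathbb R^{n\times m}$ with range $\mathcal U$, $R\in\mathbb R^{m\times n}$, and finitely many vectors $x_j$ and weights $c_j>0$ such that, with $r_j=Rx_j$,*
$$RJ=I,\quad |Rx|\le\|x\|\ \ \forall x,\quad \|x_j\|=|r_j|=1,\quad J=\sum_jc_jx_jr_j^T,\quad\sum_jc_j=m .$$

*Proof.* Let $J_0$ be a basis matrix of $\mathcal U$. Let $R$ maximize $\det(RJ_0)$ over the compact convex set $\mathcal R=\{R:|Rx|\le\|x\|\ \forall x\}$, and put $J=J_0(RJ_0)^{-1}$. First-order optimality gives $\operatorname{tr}(R'J)\le m$ for all $R'\in\mathcal R$.

The set $\mathcal R$ is the polar of $\{xr^T:\|x\|\le1,\ |r|\le1\}$. By the bipolar theorem, $J=\sum_jc_jx_jr_j^T$ with $\sum_jc_j=m$, $\|x_j\|\le1$ and $|r_j|\le1$. The identity $m=\operatorname{tr}(RJ)=\sum_jc_jr_j^TRx_j$ forces $r_j=Rx_j$ and $\|x_j\|=|r_j|=1$. ∎

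Since $\sum_jc_jr_jr_j^T=I$, the matrix with rows $\sqrt{c_j}\,r_j^T$ has orthonormal columns. Therefore, for all $v\in\mathbb R^m$ and all vectors $g_j$ with $|g_j|\le1$,
$$\sum_jc_j|r_j^Tv|\le\sqrt m\,|v|,\qquad\Big\|\sum_jc_jg_jr_j^T\Big\|_F\le\sqrt m .\tag{1}$$

## 3. Problem Statement

We study the system
$$x^+=\mathcal A(\xi)x+\mathcal B(\xi)u+w,\qquad[\mathcal A(\xi)\ \ \mathcal B(\xi)]=\sum_{k=1}^{N_\xi}\xi_k[A^k\ \ B^k],\tag{2}$$
with $x\in\mathbb R^n$ and $w\in\mathcal W=\{w:|w|_\infty\le\delta\}$, $\delta>0$. The measured parameter $\xi$ varies arbitrarily in the unit simplex $\Xi$, and the constraints are $H_xx+H_uu\le\mathbf 1$. The *actuated subspace* $\mathcal U$ is the range of $[B^1\ \cdots\ B^{N_\xi}]$, and $m=\dim\mathcal U\ge1$. Note that $m$ can exceed the number of inputs when the range of $\mathcal B(\xi)$ moves with $\xi$.

By a *family* we mean closed, convex, 0-symmetric slices $\mathcal S(\xi)$ whose *core* $\mathcal D=\bigcap_{\xi\in\Xi}\mathcal S(\xi)$ is bounded and has nonempty interior. A family has *complexity* $n_p$ if
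$$\mathcal S(\xi)=\{x:|\mathcal P(\xi)x|_\infty\le1\},\qquad\mathcal P(\xi)\in\mathbb R^{n_p\times n}.\tag{3}$$
The shaping matrix $W^{-1}$ of Gupta et al. is absorbed into $\mathcal P$.

**Definition 1.** A family is *$\lambda$-contractive* if for every $\xi\in\Xi$ and $x\in\mathcal S(\xi)$ there is an input $u$ with $\mathcal A(\xi)x+\mathcal B(\xi)u\in\lambda\mathcal D$. It is *PD-RCI* if the same holds with the requirement $\mathcal A(\xi)x+\mathcal B(\xi)u+\mathcal W\subseteq\mathcal D$.

We define four rates, each as the infimum of $\lambda>0$ over a class of contractive designs:

- $\rho_\star$: any family and any control law;
- $\rho_{\rm lin}$: any family and a linear PDCL $u=\mathcal K(\xi)x$;
- $\rho_{\rm pd}(n_p)$: a family (3) and a linear PDCL;
- $\rho_{\rm fix}(n_p)$: a family (3) with constant $\mathcal P$ and a linear PDCL.

No regularity in $\xi$ is imposed. Clearly $\rho_\star\le\rho_{\rm lin}\le\rho_{\rm pd}\le\rho_{\rm fix}$.

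**Remark 1.** The rates govern the existence of RCI sets in the usual way (Blanchini and Miani 2015). If $y+\mathcal W\subseteq\mathcal D$ and $\eta\mathcal D\subseteq\mathcal W$, then $\|y\|_{\mathcal D}\le1-\eta$. Hence a PD-RCI family is $\lambda$-contractive under the same law, with $\lambda<1$. The same argument, applied to the closed convex hull of $\Omega\cup-\Omega$, shows that any nonempty bounded RCI set $\Omega$ forces $\rho_\star<1$.

Conversely, suppose that $\lambda<1$ and that the states and inputs of the design are bounded. For small $t>0$, the family $t\mathcal S(\xi)$ meets the constraints and any positive bound on the disturbance-free quadratic cost. It is PD-RCI once $\mathcal W\subseteq(1-\lambda)t\mathcal D$.

Replacing $\mathcal A$ by $\theta\mathcal A$ multiplies every rate by $\theta>0$. A ratio of rates therefore measures how much of the admissible range of $\theta$ a restriction gives up.

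The two design stages of Gupta et al. lead to the following problems.

**Problem 1.** Given $n$, $m$ and $n_p$, find the worst-case order of $\rho_{\rm fix}(n_p)/\rho_\star$.

**Problem 2.** Given $n$, $m$ and $n_p$, find the worst-case order of $\rho_{\rm pd}(n_p)/\rho_\star$.

## 4. Achievable Rates with a Linear PDCL

### 4.1 A norm adapted to the actuated subspace

Fix a norm $\|\cdot\|$, take $J$ and $R$ from Lemma 3, and let $\mu=m^{1/4}$. We enlarge the unit ball along $\mathcal U$ by defining
$$\|x\|_\circ^2=\min\{\|b\|^2+|v|^2:\ x=b+\mu^{-1}Jv\}.\tag{4}$$
The square of the dual norm is $\|p\|_*^2+\mu^{-2}|J^Tp|^2$. The norm (4) does not depend on the system matrices, so it can serve all parameter values at once.

**Lemma 4.** *Suppose that the range of $B$ lies in $\mathcal U$ and that $\min_u\|Ax+Bu\|\le\|x\|$ for all $x$. Then some $K$ satisfies $\|A+BK\|_\circ\le1+3m^{1/4}$.*

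*Proof.* *Step 1: normalization.* Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ for which $J\Pi$ and $B$ have the same range. Replacing $A$ by $A-J\Pi RA$ is a linear feedback, so we may assume $\Pi RA=0$.

For each $y$, choose $g(y)$ in the range of $\Pi$ such that $f(y)=Ay+Jg(y)$ satisfies $\|f(y)\|\le\|y\|$. Then $g(y)=\Pi Rf(y)$, and hence $|g(y)|\le\|y\|$.

*Step 2: duality.* Let $\Delta=\min_K\|A+BK\|_\circ$. This is the distance from $A$ to a subspace of matrices. By the Hahn–Banach theorem, it is attained by a convex combination of functionals $X\mapsto p^TXx$ that vanishes on that subspace, with $x$ and $p$ in the unit balls of (4) and of its dual.

We write this combination as an expectation over finitely supported random vectors. With $x=b+\mu^{-1}Jv$ and $\zeta=\mu^{-1}\Pi J^Tp$,
$$\Delta=\mathbb E\,p^TAx,\qquad\mathbb E\,x\zeta^T=0,\qquad\|b\|^2+|v|^2\le1,\qquad\|p\|_*^2+|\zeta|^2\le1 .\tag{5}$$
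By Step 1, every vector $y$ satisfies
$$p^TAy=p^Tf(y)-\mu\,\zeta^Tg(y),\qquad\|f(y)\|\le\|y\|,\qquad|g(y)|\le\|y\|.\tag{6}$$
Relations (5) and (6) are preserved when $\zeta$ and $g$ are multiplied by the same orthogonal matrix. By the polar decomposition, we may thus assume that $C=\mathbb E\,v\zeta^T$ is symmetric and positive semidefinite. From (5),
$$JC=-\mu\,\mathbb E\,b\zeta^T.\tag{7}$$

*Step 3: splitting.* Let $\alpha=(\mathbb E\|p\|_*^2)^{1/2}$ and $\beta=(\mathbb E\|b\|^2)^{1/2}$. For $\eta>0$, put
$$G=(\mathbb E\,vv^T+\mathbb E\,\zeta\zeta^T+\eta I)^{1/2},\quad N=(G+\mu C)^{-1},\quad G_1=GNG,\quad G_2=\mu GNC .$$
Since $N\preceq G^{-1}$ and $G_1+G_2=G$, both $G_1$ and $G_2$ are symmetric and lie between $0$ and $G$. Hence
$$\|G_1\|_F,\ \|G_2\|_F\le\|G\|_F\le(2-\alpha^2-\beta^2+m\eta)^{1/2}.\tag{8}$$
Let primes denote an independent copy of the random vectors. As $\mathbb E\,vv^T\preceq G^2$ and $\mathbb E\,\zeta\zeta^T\preceq G^2$,
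$$\mathbb E|GNv|^2,\quad\mathbb E|GN\zeta|^2,\quad\mathbb E\mathbb E'(\zeta'^TNv)^2\ \le\ \|G_1\|_F^2 .\tag{9}$$

Now write $J=JGN+\mu JCN$. Expanding the first term by Lemma 3 and the second by (7) gives
$$x=b+\mu^{-1}\sum_jc_j(r_j^TGNv)\,x_j-\mu\,\mathbb E'\big[(\zeta'^TNv)\,b'\big].$$

*Step 4: estimates.* Substitute this expression into $\mathbb E\,p^TAx$, and apply (6) to $b$, $x_j$ and $b'$. By (1), (9) and the Cauchy–Schwarz inequality, the three terms containing $f$ satisfy
$$\mathbb E\,p^Tf(b)\le1,$$
$$\mu^{-1}\,\mathbb E\sum_jc_j(r_j^TGNv)\,p^Tf(x_j)\le\mu\alpha\|G_1\|_F,$$
$$-\mu\,\mathbb E\mathbb E'(\zeta'^TNv)\,p^Tf(b')\le\mu\alpha\beta\|G_1\|_F .$$
With $K_0=\sum_jc_jg(x_j)r_j^T$, the term containing $g(x_j)$ is
$$-\mathbb E\,\zeta^TK_0GNv=-\mu^{-1}\operatorname{tr}(K_0G_2)\le\mu\|G_2\|_F,$$
again by (1). Since $I-\mu NC=NG$, the two remaining terms add up to
$$-\mu\,\mathbb E\,\zeta^Tg(b)+\mu^2\,\mathbb E'\zeta'^TNCg(b')=-\mu\,\mathbb E\,\zeta^TNGg(b)\le\mu\beta\|G_1\|_F .$$
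Summing, using (8) and letting $\eta\to0$, we obtain
$$\Delta\le1+\mu(1+\alpha)(1+\beta)\sqrt{2-\alpha^2-\beta^2}.$$
With $s=(\alpha+\beta)/2$, the coefficient of $\mu$ is at most $(1+s)^2\sqrt{2-2s^2}$. This is largest at $s=2/3$, where it equals $25\sqrt{10}/27<3$. ∎

### 4.2 Sets of predefined complexity

**Theorem 1.** *Every system (2) satisfies*
$$\rho_{\rm lin}\le4m^{1/4}\rho_\star,\qquad\rho_{\rm pd}(8n)\le7(mn)^{1/4}\rho_\star,\qquad\rho_{\rm fix}(4n)\le12\,m^{1/4}n^{1/2}\rho_\star .$$
*These bounds hold with uniformly bounded slices and with $\mathcal K$ and $\mathcal P$ polynomial in $\xi$. If $\mathcal B$ is constant, they hold with $\mathcal K$ and $\mathcal P$ affine in $\xi$.*

*Proof.* Let $\lambda>4m^{1/4}\lambda_0$ with $\lambda_0>\rho_\star$. Take as $\|\cdot\|$ the norm of the core of a $\lambda_0$-contractive family. For each $\xi$, Lemma 4 applied to $(\mathcal A(\xi)/\lambda_0,\mathcal B(\xi))$ yields a gain $K$ with $\|\mathcal A(\xi)+\mathcal B(\xi)K\|_\circ<\lambda$.

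This inequality is convex in $K$ and persists near $\xi$. A partition of unity therefore gives a continuous gain $\mathcal K(\xi)$, and uniform approximation gives a polynomial one. If $\mathcal B$ is constant, affine interpolation of the vertex gains suffices. In both cases $\mathcal T=\mathcal A+\mathcal B\mathcal K$ satisfies $\|\mathcal T(\xi)\|_\circ\le\lambda$ on $\Xi$, which proves the first bound.

Take $P_0$ from Lemma 1 for the norm $\|\cdot\|_\circ$, and let $\kappa=3\sqrt n$. Then $|P_0\mathcal T(\xi)x|_\infty\le\lambda\kappa|P_0x|_\infty$, which proves the third bound.

For the second, put $\lambda_1=\lambda\sqrt\kappa$ and
$$\mathcal P(\xi)=\begin{bmatrix}P_0\\ \lambda_1^{-1}P_0\mathcal T(\xi)\end{bmatrix}.\tag{10}$$
Let $x\in\mathcal S(\xi)$ and $x^+=\mathcal T(\xi)x$. The lower block gives $|P_0x^+|_\infty\le\lambda_1$. The upper block gives $\|x\|_\circ\le\kappa$, so for every $\xi^+\in\Xi$,
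$$\lambda_1^{-1}|P_0\mathcal T(\xi^+)x^+|_\infty\le\lambda_1^{-1}\lambda^2\kappa=\lambda_1 .$$
Thus $x^+\in\lambda_1\mathcal D$. The bound follows because $4\sqrt3<7$. ∎

**Remark 2.** Construction (10) pays the approximation error once every two steps. The same mechanism underlies the accuracy bounds for path-complete Lyapunov functions (Ahmadi, Jungers, Parrilo and Roozbehani 2014).

**Remark 3.** When $\mathcal B$ varies, affine gains admit no finite loss bound. The scalar system $x^+=x+(\xi_1+2\xi_2)u$ has $\rho_\star=0$, whereas the best affine gain has a positive rate.

## 5. Worst-Case Examples

In this section $1\le m\le n/3$, $n_p\ge n$ and $\ell=\ln n_p>1$. For a dimension $d$, we write $\varepsilon=\sqrt{\ell/d}$.

### 5.1 Auxiliary matrices

Fix a finite set $\mathcal O$ of orthogonal $d\times d$ matrices that contains $I$ and approximates every orthogonal matrix within $1/(2\sqrt d)$ in spectral norm. We call a matrix $H$ a *multiplier* if each of its rows has $\ell_1$-norm at most one. By linear programming duality,
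$$|Xv|_\infty\le|Yv|_\infty\ \ \forall v\quad\Longrightarrow\quad X=HY\ \text{ for some multiplier }H.\tag{11}$$
The next two lemmas are proved in Appendix A.

**Lemma 5.** *(i) For every unit vector $v$, the convex hull of $\{\pm Uv:U\in\mathcal O\}$ contains the Euclidean ball of radius $1/2$.*

*(ii) Let the rows of $Q\in\mathbb R^{n_p\times d}$ have length at most $q$. For any finitely many vectors $y_j$, some $U\in\mathcal O$ satisfies $\sum_j|QU^Ty_j|_\infty\le3q\varepsilon\sum_j|y_j|$.*

**Lemma 6.** *Let $\max\{m,2\ell\}\le d\le n_p$, $M=dn_p$ and $\tau=(7C_0+8)\sqrt{\ell/m}$. There are $V\in\mathbb R^{M\times d}$ and a matrix $F\in\mathbb R^{M\times m}$ of rank $m$ such that:*

*(a) $V^TF=0$ and $\|V\|_F^2\ge M/4$;*

*(b) $\min_z|Vy+Fz|_\infty\le\tau|y|$ for all $y$;*

*(c) the columns $h_j$ of every $M\times n_p$ multiplier satisfy $\sum_j|V^Th_j|\le16M\varepsilon$.*

By (b), a nonlinear choice of $z$ keeps all $M$ entries of $Vy+Fz$ small. Property (a) will rule out a linear choice, and (c) will rule out summarizing these entries by $n_p$ facet pairs.

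### 5.2 Parameter-dependent input matrix

The state is $x=(a,y,z)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^m$ and the input is $u\in\mathbb R^m$. Define $s(x)=(Vy+Fz)/\tau$. The system has two kinds of vertices:
$$\begin{aligned}\text{load vertices:}\quad&x^+=(0,\ Ua,\ u),&&U\in\mathcal O,\\ \text{test vertices:}\quad&x^+=(s_i(x)\,Ue_1,\ 0,\ 0),&&U\in\mathcal O,\ 1\le i\le M.\end{aligned}\tag{12}$$
Its actuated subspace has dimension $m$.

If $n>2d+m$, we append idle coordinates that affect nothing and are reset to zero. Intersecting a family with the subspace where they vanish preserves its rate and complexity, so we ignore them.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $1\le m\le n/3$ and $n_p\ge n$.*

*i. Some system (2) has $\rho_\star\le1$ and*
$$\rho_{\rm pd}(n_p)\ge c\,\frac{(mn)^{1/4}}{\ell^{1/2}},\qquad\rho_{\rm fix}(n_p)\ge c\,\frac{m^{1/4}n^{1/2}}{\ell^{3/4}} .$$

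*ii. Some system (2) has $\rho_\star\le1$ and $\rho_{\rm lin}\ge c\,m^{1/4}$.*

*Proof.* *i.* Let $d=\lfloor(n-m)/2\rfloor$, so that $d\ge m$ and $d\ge n/4$. If $d<2\ell$, both claimed bounds are below one for $c\le1/4$. The system with $\mathcal A=I$ and a constant $\mathcal B$ of rank $m$ then suffices, since it has $\rho_\star=1$. Otherwise, take (12) with the matrices of Lemma 6.

*The nonlinear rate.* Use the norm $\max\{|a|,|y|,|s(x)|_\infty\}$. For $\xi\in\Xi$, let $\omega$ be the total weight of the load vertices. Then
$$|a^+|\le|s(x)|_\infty,\qquad|y^+|\le\omega|a|,\qquad z^+=\omega u .$$
If $\omega=0$, then $s(x^+)=0$. If $\omega>0$, property (b) applied to $y^+/\omega$ gives an input with $|s(x^+)|_\infty\le|y^+|$. Hence $\rho_\star\le1$.

*Consequences of linearity.* Consider a family that is $\lambda$-contractive under a linear PDCL. Scale it so that $\max_{x\in\mathcal D}|s(x)|_\infty=1$. Applying the test vertices to a maximizer shows that $\pm(Ue_1,0,0)\in\lambda\mathcal D$ for all $U\in\mathcal O$. By Lemma 5(i),
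$$|s(x)|_\infty\le\|x\|_{\mathcal D},\qquad\|(a,0,0)\|_{\mathcal D}\le2\lambda|a| .\tag{13}$$

At the load vertex $U$, the state $(a,0,0)$ is sent to $(0,Ua,K_Ua)$ for some matrix $K_U$. If the slice at this vertex has the form (3), with $\mathcal P=[Q\ \ P_y\ \ P_z]$, then
$$\|(0,Ua,K_Ua)\|_{\mathcal D}\le\lambda|Qa|_\infty .\tag{14}$$
The slice contains $\mathcal D$. By (13), the rows $q_j^T$ of $Q$ thus have length at most $2\lambda$.

*Parameter-dependent sets.* For $U=I$, relations (13) and (14) give $|(V+FK_I)a|_\infty\le\tau\lambda|Qa|_\infty$. By (11), $V+FK_I=\tau\lambda HQ$ for a multiplier $H$. Multiplying by $V^T$ removes the gain, by (a). Taking the trace and using (c),
$$\frac M4\le\|V\|_F^2=\tau\lambda\sum_jq_j^TV^Th_j\le32\,\tau\lambda^2M\varepsilon .$$
Therefore
$$\lambda^2\ge\frac1{128\,\tau\varepsilon}=\frac{\sqrt{md}}{128(7C_0+8)\,\ell},$$
which is the first bound.

*Parameter-independent sets.* Now $\mathcal P$ is constant and $\|x\|_{\mathcal D}=|\mathcal Px|_\infty$. By (13) and (11),
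$$[V\ \ F]=\tau H[P_y\ \ P_z]$$
for a multiplier $H$ that does not depend on $U$. Let $X_U=P_yU+P_zK_U$. Then $\tau HX_UU^T=V+FK_UU^T$, and (14) reads $|X_Ua|_\infty\le\lambda|Qa|_\infty$. Thus every $U\in\mathcal O$ satisfies
$$\|V\|_F^2=\tau\operatorname{tr}(V^THX_UU^T)=\tau\sum_je_j^TX_UU^TV^Th_j\le\tau\lambda\sum_j|QU^TV^Th_j|_\infty .$$
Choose $U$ by Lemma 5(ii), with $q=2\lambda$ and $y_j=V^Th_j$. Properties (a) and (c) then give $M/4\le96\,\tau\lambda^2M\varepsilon^2$. Therefore
$$\lambda^2\ge\frac{d\sqrt m}{384(7C_0+8)\,\ell^{3/2}},$$
which is the second bound.

*ii.* Take (12) with $d=m$, $M=2m$ and $F$ from Lemma 2. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the range of $F$. Property (b) holds with $\tau=C_0\sqrt{2/m}$, so $\rho_\star\le1$ as before.

The derivation of (13) applies to any family. It shows that $|(V+FK_I)a|_\infty\le2\tau\lambda^2|a|$, so each row of $V+FK_I$ has length at most $2\tau\lambda^2$. Since $V^TF=0$,
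$$m=\|V\|_F^2\le\|V+FK_I\|_F^2\le8m\tau^2\lambda^4 .$$
Hence $\lambda^4\ge m/(16C_0^2)$. ∎

For $n_p\ge8n$ polynomial in $n$ and $m\le n/3$, Theorems 1 and 2 solve Problems 1 and 2 up to logarithmic factors. With $m=\lfloor n/3\rfloor$, the three losses have orders $n^{1/4}$, $n^{1/2}$ and $n^{3/4}$.

### 5.3 Constant input matrix

For a constant input matrix, Theorem 1 holds in the affine form of Gupta et al. We next show that its exponents of $n$ are optimal in this class as well. Let $d=n-m$, and consider the vertices
$$a^+=Ua,\qquad z^+=u,\qquad U\in\mathcal O,\tag{15}$$
with $(a,z)\in\mathbb R^d\times\mathbb R^m$. The Euclidean ball shows that $\rho_\star\le1$.

**Theorem 3.** *Suppose that a family of complexity $n_p$ is $\lambda$-contractive for (15) under any control law. Then*
$$\lambda\ge\frac1{\sqrt{12}}\Big(\frac{n-m}{m\ell}\Big)^{1/4}.$$
*If $\mathcal P$ is constant, then also $\lambda\ge\frac16\big(\frac{n-m}{m\ell}\big)^{1/2}$.*

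*Proof.* The norm $\nu(a)=\min_z\|(a,z)\|_{\mathcal D}$ satisfies $\nu(Ua)\le\lambda\nu(a)$ for $U\in\mathcal O$. Scale the family so that $\max\{|a|:\nu(a)\le1\}=1$. Lemma 5(i) then gives $|a|\le\nu(a)\le2\lambda|a|$.

Apply Lemma 3 to $\|\cdot\|_{\mathcal D}$. By (1), $\|JR\|_{\mathcal D}\le\sqrt m$. The vector $La=(I-JR)(a,z)$ does not depend on $z$ and has first component $a$. Hence
$$\nu(a)\le\|La\|_{\mathcal D}\le2\sqrt m\,\nu(a).$$

Let $Q=\mathcal PL$, with $\mathcal P$ evaluated at the vertex $U=I$. The rows of $Q$ have length at most $4\lambda\sqrt m$, and contractivity at this vertex gives $|a|\le\lambda|Qa|_\infty$. Lemma 5(ii), applied to one unit vector, yields $1\le12\lambda^2\sqrt m\,\varepsilon$.

If $\mathcal P$ is constant, then $|Qa|_\infty=\|La\|_{\mathcal D}$. It follows that $|Qv|_\infty\le2\sqrt m\,\lambda|QU^Tv|_\infty$ for all $v$ and all $U\in\mathcal O$. Let $v$ be the unit vector along a longest row of $Q$, of length $q$. Lemma 5(ii) gives $q\le6\sqrt m\,\lambda q\varepsilon$. ∎

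### 5.4 Practical issues

*Non-symmetric sets.* Gupta et al. suggest dropping 0-symmetry, but this does not evade Theorem 2. Suppose that polyhedral slices with $n_p$ facets and a nonempty bounded core are PD-RCI under a linear PDCL. Each closed-loop matrix is then Schur stable, so the core contains the origin and hence $\mathcal W$. The slices $\mathcal S(\xi)\cap-\mathcal S(\xi)$ are again PD-RCI and have the form (3).

*Fixed facet normals.* Mulagaleti, Mejari and Bemporad (2023) use nonlinear vertex laws and slices with fixed normals. The core of such a family has the same normals. For 0-symmetric sets and arbitrary parameter variation, the second bound of Theorem 3 therefore applies. With one input, their form needs a rate of at least $\sqrt{(n-1)/\ell}/6$ on (15). The form of Gupta et al. approaches $7n^{1/4}$ or better with $8n$ rows.

*Scope.* Theorem 1 is an existence result, and we do not claim that the iteration of Gupta et al. attains it. The examples have exponentially many vertices, so better bounds may hold for small $N_\xi$. The results concern contraction rates and the existence of RCI sets, not their volume.

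## 6. Conclusion

We have bounded the price of the two structural choices in the PD-RCI design of Gupta et al. A linear PDCL costs the fourth root of the number of actuated directions, independently of the state dimension. Polynomial complexity costs a further $n^{1/4}$, and parameter-independent facets cost another $n^{1/4}$. For $m\le n/3$ and a parameter-dependent input matrix, the resulting products are optimal up to logarithmic factors, whatever invariance conditions are used. It remains open to close the logarithmic gaps and to find the sharp dependence on $m$ for a constant input matrix.

## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 5.* (i) Every unit vector is within $1/2$ of some $Uv$. The support function of the hull is therefore at least $1/2$ in every unit direction.

(ii) A uniformly distributed unit vector $\theta\in\mathbb R^d$ satisfies $\mathbb E\exp(t\theta_1)\le\exp(t^2/(2d))$. The maximal inequality for subgaussian variables gives
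$$\mathbb E|Q\theta|_\infty\le q\sqrt{2\ln(2n_p)/d}\le2q\varepsilon .$$
By averaging over the Haar measure, some orthogonal $U$ satisfies the claim with $2$ in place of $3$. Replacing it by a nearest element of $\mathcal O$ adds at most $q\sum_j|y_j|/(2\sqrt d)\le q\varepsilon\sum_j|y_j|$. ∎

*Proof of Lemma 6.* We use a bound on the submatrices of a Gaussian matrix, as is customary in compressed sensing. Take $F$ from Lemma 2, and let $E$ be the orthogonal projection onto the orthogonal complement of its range. Put $V=E\Gamma/\sqrt d$, where $\Gamma$ is an $M\times d$ standard Gaussian matrix. Then $V^TF=0$. Let $k=\lfloor d/(2\ell)\rfloor\ge d/(4\ell)$, and note that $\ln M\le2\ell$.

A $k\times d$ standard Gaussian matrix has spectral norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Any $k$ rows of $E\Gamma$ are distributed as a fixed contraction times such a matrix. Take $t=2\sqrt d$ and a union bound over at most $M^k\le e^d$ row sets. With probability at least $1-e^{-d}$,
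$$\text{any }k\text{ rows of }V\text{ form a matrix of spectral norm at most }4.\tag{16}$$

The variable $d\|V\|_F^2$ is chi-squared with $(M-m)d\ge Md/2$ degrees of freedom. By Chebyshev's inequality, $\|V\|_F^2<M/4$ has probability at most $16/(Md)$. Since $d\ge3$ and $M\ge9$, the two failure probabilities sum to less than one. We fix $V$ satisfying (a) and (16).

For (b), let $|y|=1$, and let $h$ retain the $k$ entries of $Vy$ of largest modulus. By (16), $|h|\le4$ and
$$|Vy-h|_\infty\le4/\sqrt k\le8\sqrt{\ell/m}.$$
Since $\ln(eM/m)\le3\ell$, Lemma 2 gives $z$ with $|h+Fz|_\infty\le7C_0\sqrt{\ell/m}$. Adding the two bounds proves (b).

For (c), the sum is convex in $H$, so we may assume that each row of $H$ is some $\pm e_j^T$. The columns $h_j$ then have entries in $\{0,\pm1\}$, and their supports partition the $M$ indices. Split these supports into blocks of size at most $k$, using at most $M/k+n_p\le2M/k$ blocks. By (16), each block contributes at most $4\sqrt k$. The total is at most $8M/\sqrt k\le16M\varepsilon$. ∎
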